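# How large a dictionary does projected density estimation need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonparametric density estimate can be made succinct by projecting it on finite mixtures. We determine how rich the supply of components must be for this to cost no accuracy. We consider $\beta$-Hölder densities on $[0,1]^d$, $d\ge2$, which may vanish, under $L_p$ loss with $1\le p<\infty$. Suppose that the minimax rate is to be attained with $n^{d/(2\beta+d)}$ components, up to logarithmic factors, selected from a dictionary of $n^\lambda$ arbitrary densities fixed in advance. We show that the infimum of the feasible exponents $\lambda$ is
$$(1+o(1))\,\frac{\{(1-1/d)\beta\}^{d-1}}{2\,(2+1/p)^d\,d!}\qquad\text{as }\beta\to\infty .$$
If the components come instead from a parametric family satisfying a mild combinatorial condition, then order $\beta^{d-1}$ parameters per component are necessary and sufficient. In particular, for each such family there is an infinitely differentiable density that its mixtures approximate at no better than a polynomial rate.

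## 1 Introduction

A density estimate that must be stored, evaluated repeatedly or simulated from is easiest to handle when it is a mixture with few components. Battey and Liu (2014) proposed to obtain such an estimate by computing a nonparametric pilot and projecting it on a finite mixture class. They leave the components to the user, who may take any parametric family or, as suggested in their §6.2, select a few entries from a very large dictionary. Their aim is to keep the accuracy of the pilot while gaining the economy of a parametric model. We ask what the components must be like for this aim to be achievable.

The benchmark is classical. A density of smoothness $\beta$ can be estimated from $n$ observations at rate $\epsilon_n=n^{-\beta/(2\beta+d)}$. If signed coefficients are allowed, about $n^{d/(2\beta+d)}$ fixed B-splines are enough to represent the estimate. The dictionary therefore shrinks as the density becomes smoother.

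We show that for mixtures in two or more dimensions the opposite happens. To attain the same rate with the same number of terms, the dictionary must have size $n^\lambda$ with $\lambda$ of order $\beta^{d-1}$, and we find the leading constant. The lower bound assumes nothing about the shape or regularity of the components.

It follows that no single parametric family, subject to a condition that excludes space-filling parametrisations, gives optimally succinct estimates at all levels of smoothness. With $k$ parameters per component, the benefit of smoothness stops at $\beta$ of order $k^{1/(d-1)}$ at the latest, and we construct families that reach this order. Table 1 summarises the comparison.

| | Signed combinations | Mixtures (this paper) |
|---|---|---|
| Dictionary size | $O(n^{d/(2\beta+d)})$ suffices | $n^\lambda$, with $\lambda\sim\dfrac{\{(1-1/d)\beta\}^{d-1}}{2(2+1/p)^d\,d!}$ |
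| Parameters per component | $d+1$ suffice | of exact order $\beta^{d-1}$ |

Table 1: Requirements for the minimax $L_p$ rate over a Hölder ball with $n^{d/(2\beta+d)}$ terms, up to logarithmic factors. Here $d\ge2$, $1\le p<\infty$ and $\beta$ is large.

The obstruction comes from densities that vanish along a curved hypersurface. Components of a mixture cannot cancel, so those that supply mass near the hypersurface must each follow it closely. The main work is to show that even highly oscillatory components can follow only a few hypersurfaces, and that degenerate zeros are, to leading order, no more expensive than quadratic ones.

## 2 Background

### 2.1 Approximation by particular families

Li and Barron (1999) give general approximation bounds for mixtures. Nguyen et al. (2025) obtain $L_p$ rates for location-scale mixtures when the target has smoothness at most one, and Ma et al. (2024) treat targets that are themselves Gaussian mixtures.

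Kruijer et al. (2010) and Shen et al. (2013) show that Gaussian location mixtures exploit every order of smoothness. They assume smoothness of $\log f$ or moment conditions on the ratios $D^\gamma f/f$. Our results show that, without such assumptions, no other tame family can take the place of the Gaussian when $d\ge2$.

On the full Hölder ball, Turner et al. (2021) attain the minimax rate with $n^{d/(2\beta+d)+\tau}$ positively weighted kernels, for any $\tau>0$. Their kernel for general $\beta$ changes sign. By Theorem 4.2, no fixed tame nonnegative kernel can replace it when $d\ge2$.

### 2.2 Selection from a given dictionary

Koltchinskii (2009), Dalalyan and Sebbar (2018) and Compton et al. (2026) study the estimation of mixing weights when the dictionary is given. Our question is the complementary one of how small the dictionary can be. We know of no earlier result that identifies this size, or the necessary number of parameters per component.

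### 2.3 Sources of the methods

The lower bound uses the decoupling theorem of Bourgain et al. (2016). Deriving smoothing estimates from decoupling goes back to Wolff (2000), and the iteration in Proposition 6.1 follows Pramanik and Seeger (2007). We claim no novelty for estimates of that type.

Proposition 6.4 is an elementary version of the parametrisations of Yomdin (1987), Gromov (1987) and Binyamini and Novikov (2019). Alternating Taylor approximation with reparametrisation is also Yomdin's idea. Quantised polynomial boundaries were used for compression by Chandrasekaran et al. (2009).

## 3 Methodology

### 3.1 Notation

Throughout, $d\ge2$ and $1\le p<\infty$ are fixed, and
$$\nu=d-1,\qquad a=2+1/p,\qquad Q=[0,1]^d .$$
We write $|A|$ for Lebesgue measure or cardinality, and $\mathbb N$ includes zero. The Hölder norm $\|g\|_{\beta,A}$ is the sum of the suprema on $A$ of the derivatives of order less than $\beta$ and the $(\beta-\lceil\beta\rceil+1)$-Hölder seminorms of the highest of them.

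Let $\mathcal H(\beta,R)$ be the class of densities that vanish outside $Q$ and satisfy $\|f\|_{\beta,\mathbb R^d}\le R$. We always assume $R\ge R_0(\beta,d)$, a constant specified in §7.

Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on all parameters held fixed, including $\beta$, but not on the function being approximated. Constants written $C_d$ or $C_{d,p}$ depend only on their subscripts.

### 3.2 General framework

A *dictionary* $\mathcal D$ is any set of probability densities on $\mathbb R^d$. Let $\mathcal M_S(\mathcal D)$ be the set of mixtures of at most $S$ of its members, and put
$$E(\mathcal D,S)=\sup_{f\in\mathcal H(\beta,R)}\ \inf_{g\in\mathcal M_S(\mathcal D)}\|f-g\|_p .$$

The minimax $L_p$ risk over $\mathcal H(\beta,R)$ has order $\epsilon_n$ and is attained by a higher-order kernel estimator $\tilde f$ (see, e.g., Giné and Nickl, 2016). Let $\hat f\in\mathcal M_S(\mathcal D)$ minimise $\|g-\tilde f\|_p$ to within $\epsilon_n$. The triangle inequality gives
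$$\|\hat f-f\|_p\le 2\|\tilde f-f\|_p+E(\mathcal D,S)+\epsilon_n. \tag{3.1}$$
Conversely, every estimator with values in $\mathcal M_S(\mathcal D)$ has maximal risk at least $E(\mathcal D,S)$.

**Definition 3.1.** For $0<\alpha\le\beta/d$, let $\kappa(\alpha,\beta)$ be the infimum of the numbers $\kappa$ with the following property. For some $C$ and all small $\epsilon$, there are $\mathcal D$ and $S$ such that
$$|\mathcal D|\le\epsilon^{-\kappa},\qquad S\le\epsilon^{-1/\alpha}\log^C(1/\epsilon),\qquad E(\mathcal D,S)\le\epsilon .$$

No larger $\alpha$ is possible. Indeed, $\mathcal M_S(\mathcal D)$ has $L_1$ entropy $O\{S\log(|\mathcal D|/\epsilon)\}$, whereas that of $\mathcal H(\beta,R)$ has order $\epsilon^{-d/\beta}$.

Counting parameters requires some regularity, because a single curve can be dense in the set of all densities.

**Definition 3.2.** A family $\{\psi_\xi\}$ indexed by a subset of $\mathbb R^k$ is a *tame $k$-parameter family* if the sets $\{\psi_\xi>t\}$ cut out $O(m^{k+1})$ distinct subsets from any $m$ points.

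Every family definable in an o-minimal structure on the real field is tame (Johnson and Laskowski, 2010; Aschenbrenner et al., 2016). Normalising constants do not affect the condition. It covers the Gaussian, Student and skew-normal families, products of gamma or beta densities, and all semialgebraic families.

### 3.3 Concrete example

Call a map $T$ on $[0,1]^m$ *triangular* if
$$T_j(z)=A_j(z_1,\dots,z_{j-1})+B_j(z_1,\dots,z_{j-1})\,z_j,\qquad B_j>0,\quad j=1,\dots,m .$$
Such a map is injective and has Jacobian $\prod_jB_j$. For a function $\phi$ on $Q$, we extend $\phi\circ T^{-1}$ by zero outside $T(Q)$.

A *warped beta function* is $\phi\circ T^{-1}$, where $T$ is a triangular polynomial map and $\phi(z)=\prod_jz_j^{i_j}(1-z_j)^{i'_j}$ with $i_j,i_j'\in\mathbb N$. Its *degree* is that of $T$. Each $A_j$ and $B_j$ depends on at most $d-1$ variables. The normalised warped beta functions of degree at most $D$ and with bounded exponents therefore form a semialgebraic family with at most $C_dD^{d-1}$ parameters.

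## 4 Theoretical results

Both theorems are proved in §7.

**Theorem 4.1.** *Let $d\ge2$ and $1\le p<\infty$. As $\alpha\to\infty$, uniformly in $\beta\ge d\alpha$ and $R\ge R_0(\beta,d)$,*
$$\kappa(\alpha,\beta)=(1+o(1))\,\frac{\{(d-1)\alpha\}^{d-1}}{(2+1/p)^d\,d!}.$$

**Theorem 4.2.** *Let $d\ge2$, $1\le p<\infty$ and $R\ge R_0(\beta,d)$.*

*(i) There are finite numbers $\alpha_k$, depending only on $k,d,p$, with*
$$\alpha_k=(1+o(1))\,\frac{2+1/p}{d-1}\,(d!\,k)^{1/(d-1)}\qquad(k\to\infty),$$
*for which the following holds. For every tame $k$-parameter family $\mathcal D$ and every $\beta>0$, the class $\mathcal H(\beta,R)$ contains an infinitely differentiable $f$ such that*
$$\inf_{g\in\mathcal M_S(\mathcal D)}\|f-g\|_p\ge S^{-\alpha_k}\quad\text{for all large }S.$$

*(ii) For every $\beta\ge1$ there is a tame family $\mathcal D$ of warped beta densities, with at most $C_{d,p}\beta^{d-1}$ parameters, such that $E(\mathcal D,S)\lesssim S^{-\beta/d}$.*

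**Corollary 4.3.** *Under the same assumptions, consider estimators with maximal risk $O(\epsilon_n)$ over $\mathcal H(\beta,R)$ that are mixtures of at most $n^{d/(2\beta+d)}\log^Cn$ components, for some $C$.*

*(i) The infimum of the $\lambda$ for which the components can be selected from nonrandom dictionaries of size at most $n^\lambda$ is*
$$\frac{\beta\,\kappa(\beta/d,\beta)}{2\beta+d}=(1+o(1))\frac{\{(1-1/d)\beta\}^{d-1}}{2(2+1/p)^d\,d!}\qquad(\beta\to\infty).$$

*(ii) The least $k$ for which the components can be taken from one tame $k$-parameter family has exact order $\beta^{d-1}$ as $\beta\to\infty$.*

*In both cases, projection of a kernel pilot achieves the upper bound.*

**Proof.** By (3.1) and the sentence following it, a rate-optimal estimator with values in $\mathcal M_S(\mathcal D)$ exists if and only if $E(\mathcal D,S)\lesssim\epsilon_n$. Part (i) is then Theorem 4.1. For (ii), Theorem 4.2(i) forces $\alpha_k\ge\beta/d$, and Theorem 4.2(ii) gives the converse. $\square$

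## 5 Discussion

### 5.1 Interpretation of the constant

The following count explains the answer but is not part of the proof. Suppose that $f(x,y)=\{y-u(x)\}^2$ near the graph of a smooth function $u$ of $\nu$ variables. A layer of thickness $\delta$ around the graph has $L_p$ norm of order $\delta^a$, so it must be resolved when $\epsilon\ll\delta^a$.

With $S=\delta^{-\nu/r}$ components, each must follow the graph over a patch of side about $\delta^{1/r}$. This determines the Taylor coefficient of $u$ of index $\gamma$ to within $\delta^{1-|\gamma|/r}$. The number of possible patches is then about $\delta^{-\Xi(r)}$, where
$$\Xi(r)=\sum_{\gamma\in\mathbb N^\nu}(1-|\gamma|/r)_+=(1+o(1))\,r^\nu/d!\qquad(r\to\infty). \tag{5.1}$$
Substituting $r=\nu\alpha/a$ gives the formula in Theorem 4.1.

### 5.2 Scope

The constant in Theorem 4.1 is sharp in the limit of large smoothness, taken after $\epsilon\to0$. We do not determine $\kappa$ exactly at a fixed smoothness. For the number of parameters we determine the order but not the constant.

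The lower bounds use densities with zeros, so they do not conflict with the results in §2.1. A data-dependent dictionary is covered only when its members come from a fixed dictionary or tame family. We make no claim about the cost of computing the projection.

## 6 Appendix A: further propositions

### 6.1 How many graphs can one set follow?

Call $F:[0,1]^m\times\mathbb R\to[-1,1]$ a *$\delta$-difference* if
$$F(x,y)=G(x,y+\delta)-G(x,y),$$
where $G$ is Borel, takes values in $[0,1]$ and is $\delta^{-1}$-Lipschitz in $y$. We identify polynomials with their coefficient vectors.

We use the following form of decoupling (Bourgain et al., 2016; see also Guo et al., 2021). Fix $i\ge1$, $q\ge i(i+1)$ and $\tau>0$. Suppose that $\phi_1,\dots,\phi_L\in L_q(\mathbb R^i)$, and that the Fourier transform of $\phi_l$ is supported within $O(L^{-i})$ of the arc $\{(t,\dots,t^i):(l-1)/L\le t\le l/L\}$. Then
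$$\Big\|\sum_l\phi_l\Big\|_q^q\lesssim L^{q-1-i(i+1)/2+\tau}\sum_l\|\phi_l\|_q^q. \tag{6.1}$$

**Proposition 6.1.** *Let $j\ge2$, $q=j(j+1)$ and $0<\delta<1$. For every $\delta$-difference $F$ on $[0,1]\times\mathbb R$, with $v$ ranging over polynomials of degree at most $j$,*
$$\int_{[-2,2]^{j+1}}\Big|\int_0^1F(x,v(x))\,dx\Big|^q\,dv\lesssim\delta^{j-1}.$$

**Proof.** Fix a multiple $N$ of $j!$. Let $\Lambda\ge1$ and $L=\lfloor\Lambda^{1/N}\rfloor$. First consider a function $F_0$, bounded by one, such that every $F_0(x,\cdot)$ has Fourier support in a fixed interval of length $O(\Lambda L^{-j})$ with centre $\lambda_0$, where $|\lambda_0|\asymp\Lambda$.

Choose a Schwartz function $w$ with compactly supported Fourier transform and $w\ge1$ on $[-2,2]^{j+1}$. For an interval $I$, put
$$H_I(v)=w(v)\int_IF_0(x,v(x))\,dx,\qquad m_t=\sup_{|I|=L^{-t}}\|H_I\|_q^q .$$
Clearly $m_N\lesssim L^{-Nq}$.

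Let $1\le t\le N$ and $i=\min(j,\lfloor N/t\rfloor)$. Let $I=[x_0,x_0+s]$ with $s=L^{1-t}$. Use as coordinates the Taylor coefficients $v_0,\dots,v_j$ of $v$ at $x_0$. This change of variables has determinant one, and it and its inverse are bounded.

For $I'\subset I$, the Fourier support of $H_{I'}$ lies within $O(1)$ of the points $\lambda(1,x-x_0,\dots,(x-x_0)^j)$ with $x\in I'$ and $\lambda/\lambda_0=1+O(L^{-j})$. Freeze all coordinates except $v_1,\dots,v_i$, and divide the $l$th frequency by $\lambda_0s^l$. The support now lies within
$$O(L^{-j}+\Lambda^{-1}s^{-i})=O(L^{-i})$$
of the corresponding arc of the moment curve. Apply (6.1) to the $L$ equal subintervals of $I$, and integrate over the frozen coordinates. This gives
$$m_{t-1}\lesssim L^{q-i(i+1)/2+\tau}m_t .$$
The sum of $i(i+1)/2$ over $t$ is $\sum_{l=1}^jl\cdot(N/l)=jN$. Hence $m_0\lesssim\Lambda^{\tau-j}$.

Now decompose $F$ smoothly into dyadic frequency bands in $y$. The series converges uniformly because $F$ is Lipschitz in $y$. Since $F$ is a difference, the part at bounded frequencies is $O(\delta)$, and the part at frequency $\Lambda$ is $O\{\min(1,\Lambda\delta)\}$.

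Smooth multipliers with uniformly bounded $L_1$ kernels split each band into $O(\Lambda^{j/N})$ pieces of the kind just treated. For $N$ large and $\tau$ small, the required $L_q$ norm is therefore at most a constant times
$$\delta+\sum_{\Lambda\text{ dyadic}}\min(1,\Lambda\delta)\,\Lambda^{-(j-1)/q}\lesssim\delta^{(j-1)/q}.\qquad\square$$

The next result replaces cancellation by a pointwise condition. Write $\mathrm J u=(u,\partial_1u,\dots,\partial_1^{b-1}u)$.

**Proposition 6.2.** *Fix an integer $b\ge6$. Let $\delta$ be small, let $\delta^{1/(4b^4)}\le\mu\le1$, and let $F$ be a $\delta$-difference on $[0,1]^\nu\times\mathbb R$. There is a jointly measurable family of sets $\mathcal J(x)\subset\mathbb R^b$ with $|\mathcal J(x)|\lesssim\delta^{b-4}$ such that*
$$\int F(x,u(x))\,dx\le\mu+|\{x:\mathrm Ju(x)\in\mathcal J(x)\}|$$
*for every $u$ whose derivatives of order at most $2b^2$ are bounded by one.*

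**Proof.** Put $j=2b^2-1$. Divide each line parallel to the first axis into equal intervals of length $s\asymp\delta^{1/b^2}$. Rescale one such interval $I$ to $[0,1]$, and let $V$ be the set of $v\in[-1,1]^{j+1}$ for which $F(x,v(x))$ has average greater than $\mu/2$.

Since $F$ is $2/\delta$-Lipschitz in $y$, the average exceeds $\mu/4$ on a $c\mu\delta$-neighbourhood of $V$, for a small constant $c$. By Proposition 6.1 and Markov's inequality, $V$ is covered by
$$O\{\mu^{-j(j+1)}\delta^{j-1}(\mu\delta)^{-j-1}\}=O(\delta^{-3})$$
balls of radius $\delta$.

For $x\in I$, let $\mathcal J(x)$ be the union, over rational $v\in V$, of the open boxes centred at $\mathrm Jv(x)$ with half-sides $C\delta s^{-l}$, $0\le l<b$. Here derivatives are taken in the original variable. Then
$$|\mathcal J(x)|\lesssim\delta^{-3}\delta^bs^{-b^2}\lesssim\delta^{b-4}.$$

In the rescaled variable, $u$ differs from its Taylor polynomial of degree $j$ by $O(s^{j+1})=O(\delta^2)$, together with its first $j$ derivatives. If $F(x,u(x))$ has average greater than $\mu$ on $I$, that polynomial belongs to $V$. Then $\mathrm Ju(x)\in\mathcal J(x)$ throughout $I$. The other intervals contribute at most $\mu$ in total. $\square$

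**Proposition 6.3.** *For every $\tau\in(0,1)$ there is $r_0(\tau,d)$ with the following property. Fix $r\ge r_0$, a sufficiently large $D$, a sufficiently small $c>0$, and any $c'>0$. Let $u$ be a polynomial of degree at most $D$ in each of $\nu$ variables, with independent coefficients uniform on $[-c,c]$. For all small $\delta$ and every $\delta$-difference $F$,*
$$\mathbb P\Big\{\int F(x,u(x))\,dx\ge c'\delta^{\nu/r}\Big\}\le\delta^{(1-\tau)r^\nu/d!}.$$

**Proof.** Take $b$ large and $r>4\nu b^4$. By Proposition 6.2, on the event in question the set $E_u=\{x:\mathrm Ju(x)\in\mathcal J(x)\}$ has measure at least $c'\delta^{\nu/r}/2$.

*The profile of $E_u$.* Call a subset of $[0,1]$ *$(\sigma_1)$-rich* if its measure is at least $\sigma_1$. Call a subset of $[0,1]^m$ *$(\sigma_1,\dots,\sigma_m)$-rich* if its slice at $x_m=t$ is $(\sigma_1,\dots,\sigma_{m-1})$-rich for a set of $t$ of measure at least $\sigma_m$.

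Put $\omega=1/(br)$. We claim that, for bounded $A$ and small $\delta$, a set of measure at least $\delta^A$ is $(\delta^{a_1},\dots,\delta^{a_m})$-rich for some positive multiples $a_i$ of $\omega$ with sum at most $A+3m\omega$.

This is clear for $m=1$. For larger $m$, discard the slices of measure below $\delta^A/2$. Sort the others by the multiple $A'$ of $\omega$ for which their measure lies in $(\delta^{A'},\delta^{A'-\omega}]$, and by the exponents supplied by induction. There are $O(1)$ classes, so one occupies a set of $t$ of measure at least $\delta^{A-A'+2\omega}$. Take $a_m$ to be the least multiple of $\omega$ exceeding this exponent. This proves the claim.

Thus $E_u$ is rich for one of $O(1)$ profiles satisfying
$$a_i\ge\omega,\qquad\sum_ia_i\le(1+4/b)\nu/r\le1. \tag{6.2}$$

*The measure of the polynomials with a given profile.* Let $\Gamma\subset\mathbb N^m$ be finite and downward closed. Let $\mathcal V(\Gamma)$ be spanned by the monomials
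$$x_1^{b\gamma_1+l}x_2^{\gamma_2}\cdots x_m^{\gamma_m},\qquad\gamma\in\Gamma,\ 0\le l<b .$$
For any measurable family with $|\mathcal J(x)|\le\Omega$, we show that
$$|\{v\in\mathcal V(\Gamma):E_v\text{ is }(\sigma_1,\dots,\sigma_m)\text{-rich}\}|\lesssim\prod_{\gamma\in\Gamma}\frac{\Omega}{\sigma_1\cdots\sigma_m\,(\sigma_1^{b\gamma_1}\sigma_2^{\gamma_2}\cdots\sigma_m^{\gamma_m})^{b}}. \tag{6.3}$$

Suppose that $\gamma_m$ takes the values $0,\dots,N-1$, so that $N\le|\Gamma|$. In a set of measure at least $\sigma_m$, the tuples $(t_0,\dots,t_{N-1})$ with mutual distances at least $\sigma_m/(4N)$ have measure at least $(\sigma_m/2)^N$. By Fubini's theorem, at the cost of a factor $O(\sigma_m^{-N})$, it suffices to fix such a tuple and impose the required condition at each $t_i$.

If $m=1$, write
$$v=\sum_iv_i(x)\prod_{l<i}(x-t_l)^b,\qquad\deg v_i<b .$$
This change of coordinates is triangular with determinant one. The vector $\mathrm Jv(t_i)$ depends only on $v_0,\dots,v_i$. It is affine in $v_i$, with determinant of modulus $\gtrsim\sigma_1^{b^2i}$. Successive integration gives (6.3).

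If $m>1$, write
$$v=\sum_iv_i(x_1,\dots,x_{m-1})\prod_{l<i}(x_m-t_l),$$
where $v_i\in\mathcal V(\Gamma_i)$ and $\Gamma_i$ is the $i$th slice of $\Gamma$. The determinant is again one, because $\Gamma$ is downward closed. On $x_m=t_i$, the function $v$ is $W_iv_i$ plus a function of $v_0,\dots,v_{i-1}$, where $|W_i|\gtrsim\sigma_m^i$. Apply the induction hypothesis successively to each $v_i$, with $\Omega$ replaced by $\Omega|W_i|^{-b}$. This proves (6.3).

*Conclusion.* Fix a profile satisfying (6.2). Put
$$\ell(\gamma)=1-5/b-ba_1\gamma_1-a_2\gamma_2-\dots-a_\nu\gamma_\nu,\qquad\Gamma=\{\gamma\in\mathbb N^\nu:\ell(\gamma)>0\}.$$
For $D\ge b(r+1)$, all monomials of $\mathcal V(\Gamma)$ occur in $u$. Conditioning on the other coefficients only translates the sets $\mathcal J(x)$. By (6.3), the profile has probability $O(\delta^{b\sum_\Gamma\ell(\gamma)})$.

Comparison with an integral and the arithmetic–geometric mean inequality give
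$$b\sum_\Gamma\ell(\gamma)\ge b\int_{\mathbb R_+^\nu}\ell_+=\frac{(1-5/b)^d}{d!\,a_1\cdots a_\nu}\ge\frac{(1-5/b)^d}{(1+4/b)^\nu}\,\frac{r^\nu}{d!}.$$
Choose $b$ so that the first fraction on the right exceeds $1-\tau$, and sum over the profiles. $\square$

### 6.2 Decomposing a polynomial into inexpensive cells

Let $\mathbb D^m=\{z\in\mathbb C^m:\max_j|z_j|<3\}$. A function is *$\rho$-steady* on a set if it differs there from a constant $c$ by at most $\rho|c|$. The zero function is allowed.

A *chart* is a triangular map $\Phi$ of $[0,1]^m$ into itself whose coefficient functions extend holomorphically to $\mathbb D^m$ with bounds $O(1)$, and which satisfies $\sup B_j\lesssim\inf B_j$ on the real cube.

**Proposition 6.4.** *Fix $m\ge0$, $\rho\in(0,1)$, and bounds on the number and degrees of nonzero real polynomials $P_i(x,y)$, where $x\in\mathbb R^m$. Let $\theta,\eta\in(0,1/2)$. There are $O(\log^m(1/\theta))$ charts whose images have disjoint interiors and cover $[0,1]^m$ up to measure $O(\theta)$.*

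*For each chart $\Phi$ there are holomorphic functions $0=c_0,c_1,\dots,c_N=1$ on $\mathbb D^m$, with $N\lesssim\log(1/\eta)$. They are $O(1)$, are real at real points, and have the following properties, where $w_l=c_{l+1}(0)-c_l(0)$.*

*(a) We have $w_l\gtrsim\eta$, $w_l\asymp w_{l+1}$ and $|c_{l+1}-c_l-w_l|\le w_l/10$.*

*(b) Each layer $\{(\Phi(z),y):z\in\mathbb D^m,\ y\in\mathbb C,\ |y-c_l(z)|\le4w_l\}$ is either regular or thin. On a regular layer every $P_i$ is $\rho$-steady. On a thin layer $w_l\lesssim\eta$, and at every point some $P_i(\Phi(z),\cdot)$ has a complex root within $O(\eta)$ of $y$. Each chart has $O(1)$ thin layers.*

**Proof.** We use induction on $m$. For $m\ge1$, the proposition in dimension $m-1$, with $\eta=\theta$, supplies the required number of $m$-dimensional charts on which any prescribed bounded collection of polynomials is steady. These are the maps
$$(z,t)\mapsto\big(\Phi(z),\ c_l(z)+t\{c_{l+1}(z)-c_l(z)\}\big)$$
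associated with the regular layers.

*Steady roots.* Let $\zeta_1,\zeta_2,\dots$ be the roots in $y$ of $y(y-1)\prod_iP_i$, counted with multiplicity. The coefficients of $\prod_{i,j}(t-\zeta_i+\zeta_j)$ are rational functions of $x$ of bounded degree. Choose charts on which their numerators and denominators, and the leading coefficients in $y$ of the $P_i$, are $1/2$-steady.

The multiplicity of the root $t=0$ is then constant on $\mathbb D^m$. Hence no cluster of equal roots splits, and the $\zeta_i$ can be labelled holomorphically on $\mathbb D^m$.

At a nonzero root of a polynomial, its two largest terms have comparable modulus. So, unless $\zeta_i\equiv\zeta_j$, the function $\log|\zeta_i-\zeta_j|$ takes values in $O(1)$ intervals of length $O(1)$. By connectedness it has bounded oscillation.

Subdivide the real cube into $O(1)$ small cubes and rescale each. By Cauchy's estimate, every difference $\zeta_i-\zeta_j$ and every leading coefficient is then within relative distance $\rho_1$ of its value at zero, for any prescribed $\rho_1>0$. When $m=0$ this holds trivially.

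*The cuts.* Put $\Delta(y)=\min_j|y-\zeta_j(0)|$, and fix $\rho_1\ll c\ll\rho$. Choose $0=y_0<\dots<y_N=1$ so that the increments of $\int dy/(\Delta+\eta)$ are equal and lie in $[c/2,c]$. Since $\Delta$ is 1-Lipschitz, $w_l=y_{l+1}-y_l$ lies between $c\{\Delta(y_l)+\eta\}/4$ and $2c\{\Delta(y_l)+\eta\}$. Also $N\lesssim\log(1/\eta)$.

Let $\zeta$ be a root whose value at zero is nearest to $y_l$. The function $\zeta^*(z)=\overline{\zeta(\bar z)}$ is also a root. Define
$$c_l(z)=y_l+\tfrac12\{\zeta(z)-\zeta(0)+\zeta^*(z)-\zeta^*(0)\}.$$
Steadiness of the differences gives $c_0=0$, $c_N=1$ and, for every $j$,
$$|\{c_l(z)-\zeta_j(z)\}-\{y_l-\zeta_j(0)\}|\le2\rho_1|y_l-\zeta_j(0)|. \tag{6.4}$$
Taking $\zeta_j=0$ shows that $c_l$ is bounded. Applying (6.4) to $l$ and $l+1$, with $\zeta_j=\zeta$, gives (a).

Declare the layer regular if every root of every $P_i$ satisfies $|y_l-\zeta_j(0)|\ge\eta$. Then $w_l\le4c|y_l-\zeta_j(0)|$. By (6.4), each linear factor of $P_i$ is $(16c+2\rho_1)$-steady on the layer, so $P_i$ is $\rho$-steady. Otherwise the layer is thin, again by (6.4). Only $O(1)$ of the $y_l$ lie within $\eta$ of a root. $\square$

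We now replace these layers by cells drawn from a small finite set.

**Proposition 6.5.** *Fix $D$ and $B\ge r\ge1$. For large $L$, put $\eta=L^{-rd/\nu}$. There is a set $\mathcal T$ of triangular polynomial maps of $Q$ into itself, of degree at most $C_dB$, with*
$$|\mathcal T|\lesssim\eta^{-\Xi(r)}L^{C_dB^{d-1}},$$
*which has the following property. For each nonzero real polynomial $P$ of degree at most $D$, there are $O(L^d\log^dL)$ members of $\mathcal T$ whose images have disjoint interiors, have diameter $O(1/L)$, and cover $Q$ up to measure $O(L^{-B})$. Each of these maps is of one of two kinds.*

* *Regular: $\sup_Q|P\circ T|\le2\inf_Q|P\circ T|$, and the Jacobian is $O(L^{-d})$.*
* *Thin: for each $(x,y)\in T(Q)$, the polynomial $P(x,\cdot)$ has a complex root within $O(\eta)$ of $y$, and the Jacobian is $O(\eta L^{-d})$.*

**Proof.** Apply Proposition 6.4 with $m=\nu$, $\rho=1/3$ and $\theta=L^{-B-d-1}$. In the domain of each chart take a coarse and a fine dyadic grid, of sides $1/L_1$ and $1/L_2$. Here $L_1\asymp L$ and $L_2\asymp L^{d/\nu}=\eta^{-1/r}$, with sufficiently large constants.

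*Rounding the cuts.* If $c_l$ bounds a layer of width at least $1/L$, replace it on each coarse cube by a nearby constant multiple of $1/L_1$.

Otherwise replace it on each fine cube, rescaled to $[0,1]^\nu$, by its Taylor polynomial of degree less than $r$. Round the coefficients towards zero on a dyadic mesh comparable to $w_l$, with a small constant. The Taylor remainder is $O(L_2^{-r})$.

The cuts $c_0$ and $c_N$ are left unchanged. In all cases the error can be made less than one tenth of both adjacent widths, so the cuts stay in order.

Over each coarse cube, divide the layers of width at least $1/L$ into slabs of thickness $1/L_1$. Over each fine cube, take each remaining layer as one cell. For each chart, these cells tile $\Phi([0,1]^\nu)\times[0,1]$, and there are $O(L_1^d+L_2^\nu\log L)$ of them. Their natural triangular parametrisations $T^\circ$ have the stated diameters, Jacobians and relation to $P$.

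We count the possible last coordinates of $T^\circ$. For a slab there are $O(L)$. For a layer of dyadic width about $w\gtrsim\eta$, the lower cut has coefficients $O(L_2^{-|\gamma|})$ on a mesh comparable to $w$. The number of choices for it is at most a constant times
$$\prod_{|\gamma|<r}(1+L_2^{-|\gamma|}/w)\lesssim\eta^{-\Xi(r)}.$$
The upper cut lies on a comparable dyadic mesh and differs from the lower one by $O(w)$. It therefore has only $O(1)$ further choices. There are $O(\log L)$ values of $w$.

*Rounding the charts.* Discard every cell for which some $B_j$ of $T^\circ$ falls below $\theta$. Each has volume $O(\theta)$. Let $\sigma$ be the homothety from $Q$ onto $[\theta,1-\theta]^d$.

In the first $\nu$ coordinates of $T^\circ\circ\sigma$, replace the coefficient functions by rounded Taylor polynomials with uniform error at most $\theta^{d+2}$. Call the result $T$. These functions are holomorphic and bounded on a polydisc of radius $\gtrsim L$, so degree $C_dB$ suffices. They depend on at most $d-2$ variables. Thus there are at most $C_dB^{d-2}$ coefficients, each with $O(L^{C_dB})$ possible values. This proves the bound on $|\mathcal T|$.

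Finally, solve $T^\circ(\tilde z)=T(z)$ one coordinate at a time. Each step loses a factor $O(1/\theta)$, so $|\tilde z-\sigma(z)|\lesssim\theta^2$. Hence $T(Q)\subset T^\circ(Q)$. Comparing Jacobians shows that $|T^\circ(Q)\setminus T(Q)|\lesssim\theta$. The total uncovered measure is $O(\theta L^d\log^dL)=O(L^{-B})$. $\square$

**Proposition 6.6.** *Fix $D$ and $A$. There is a finite set $\mathcal B$ of products of Bernstein basis polynomials, each supported on a subcube of $Q$, with the following property. Every positive polynomial $P$ of degree at most $D$ with $\sup_QP\le A\inf_QP$ is, almost everywhere on $Q$, a nonnegative combination of members of $\mathcal B$.*

**Proof.** Equivalence of norms gives $|\nabla P|\lesssim\inf_QP$. On each cube of a sufficiently fine fixed grid, $P$ is therefore uniformly close, in relative terms, to a positive constant. All Bernstein coefficients of a constant equal that constant, so those of $P$ are positive. $\square$

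Call $g$ *$(D,C_0,K)$-admissible* if $g\ge0$ on $Q^*=[-1,2]^d$, $\sup_Qg\le C_0K$, and $\|g-P\|_{\beta,Q^*}\le C_0$ for some polynomial $P$ of degree at most $D$.

**Proposition 6.7.** *Fix $\beta\ge1$, $D$ and $C_0$. For large $K$ there is a set $\mathcal A_1$ of at most $K^{C_{d,p}\beta^{d-1}}$ warped beta functions with the following property. Every $(D,C_0,K)$-admissible $g$ is within $O(1/K)$, in $L_p(Q)$, of a nonnegative combination of $O(K^{d/\beta})$ members of $\mathcal A_1$. These functions are supported in $Q$, have degree at most $C_{d,p}\beta$, and have exponents bounded independently of $K$.*

**Proof.** Divide $Q$ into dyadic cubes $I$ of side $h\asymp K^{-1/\beta}$. Taylor expansion of $g-P$, followed by addition of a constant $O(1/K)$, gives polynomials $P_I$ of bounded degree such that $P_I\ge1/K$ and $|P_I-g|\lesssim1/K$ on $I$.

Let $A$ be a large constant. If $\sup_IP_I\le A\inf_IP_I$, use Proposition 6.6. Otherwise call $I$ *uneven of size $\lambda$*, where $\lambda$ is dyadic and $\lambda\le K\sup_IP_I<2\lambda$. Then $A/2\le\lambda\lesssim K^2$.

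*Counting uneven cubes.* Put $t=\lambda/K$. Divide $Q$ into dyadic cubes $I'$ of side $\ell\asymp\min(1,t^{1/\beta})$, with $\ell\ge h$, on each of which $g$ is within $t/100$ of a polynomial $P'$ of bounded degree.

On an uneven $I\subset I'$ of size $\lambda$, we have $|P'|\le3t$, and $P'$ has oscillation at least $t/2$. Equivalence of norms gives $\int_I|\nabla P'|\gtrsim th^{d-1}$. On the other hand, $P'$ has boundedly many intervals of monotonicity on each line, so
$$\int_{I'\cap\{|P'|\le3t\}}|\nabla P'|\lesssim t\ell^{d-1}.$$
The number of uneven cubes of size $\lambda$ is consequently at most a constant times
$$\ell^{-d}(\ell/h)^{d-1}\lesssim h^{-d}\max(h,\lambda^{-1/\beta})\lesssim h^{-d}\lambda^{-1/(2\beta)}. \tag{6.5}$$

*Treating an uneven cube.* Rescale $I$ to $Q$, and apply Proposition 6.5 to $P_I$ with
$$L^d=\lambda^{1/(4\beta)},\qquad r=8p\nu\beta,\qquad B=8pd\beta .$$
Then $\eta=L^{-B}=\lambda^{-2p}$. The thin cells and the uncovered set occupy a fraction $O(\lambda^{-p})$ of $I$. Approximating by zero there adds $O(K^{-p}|I|)$ to the $p$th power of the error. On each regular cell, apply Proposition 6.6 to $P_I\circ T$.

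This uses $O(\lambda^{1/(3\beta)})$ functions. Multiplying by (6.5) and summing over dyadic $\lambda$ gives $O(h^{-d})$ functions in all. The bound on $|\mathcal A_1|$ follows by counting the choices of $I$, $\lambda$, $T$ and the member of $\mathcal B$, since $\Xi(r)\le(r+1)^\nu$. $\square$

## 7 Appendix B: proofs of main results

### 7.1 Lower bounds

Fix a smooth function $0\le\chi\le1$, supported in the interior of $Q$ and equal to one on $[1/4,3/4]^d$. Fix also a smooth density $\chi_0$, supported in the interior of $Q$ and outside that smaller cube. For the random polynomial $u$ of Proposition 6.3, put
$$f_u(x,y)=\chi(x,y)\{y-\tfrac12-u(x)\}^2+c_u\chi_0(x,y),$$
where $c_u$ makes the integral one.

Take the coefficients so small that $u$ and its derivatives of order at most $\lceil\beta\rceil$ are bounded by $1/8$ on the cube. Then $c_u>0$. Choose $R_0(\beta,d)$ so that these bounds imply $f_u\in\mathcal H(\beta,R_0)$.

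Let $X=[1/4,3/4]^\nu$ and $v=|X|\le1/2$. Define
$$Z_u=\{(x,y):x\in X,\ 0\le y-\tfrac12-u(x)<\delta\},\qquad U_u=Z_u+(0,\delta),$$
and, for a Borel set $C$,
$$\Psi_C(u)=|C\cap U_u|-|C\cap Z_u|.$$
Then $\Psi_C(u)=\delta\int F(x,u(x))\,dx$, where $F$ is the $\delta$-difference generated by
$$G(x,y)=\delta^{-1}\mathbb 1_X(x)\,\big|\{t\in[y,y+\delta]:(x,\tfrac12+t)\in C\}\big| .$$

Suppose that $g=\sum_{s=1}^Sg_s$ with $g_s\ge0$, and that $\|g-f_u\|_p\le v\delta^a$. Hölder's inequality gives $\int_{U_u\cup Z_u}|g-f_u|\le v\delta^3$. Put $H=4\delta^2$, an upper bound for $f_u$ on $U_u$. Since $\sum_s\min(g_s,H)\ge\min(g,H)$,
$$\sum_s\int_0^H\Psi_{\{g_s>t\}}(u)\,dt\ge\int_{U_u}\min(g,H)-\int_{Z_u}g\ge\Big(\frac73-\frac13-1\Big)v\delta^3=v\delta^3 .$$
Thus some upper level set $C$ of some component satisfies $\Psi_C(u)\ge v\delta/(4S)$.

Let $\mathcal N(t)$ be the number of sets needed to approximate all upper level sets of members of $\mathcal D$, intersected with $Q$, to within $t$ in measure of the symmetric difference. Replacing $C$ by its approximant changes $\Psi_C$ by at most $t$. For $S\le\delta^{-\nu/r}$, Proposition 6.3 and a union bound now give
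$$\mathbb P\Big\{\inf_{g\in\mathcal M_S(\mathcal D)}\|g-f_u\|_p<v\delta^a\Big\}\le\mathcal N(v\delta^{1+\nu/r}/8)\;\delta^{(1-\tau)r^\nu/d!}. \tag{7.1}$$

**Proof.** [Theorem 4.1, lower bound] The upper level sets of one function are nested, so $\mathcal N(t)\lesssim|\mathcal D|/t$.

Suppose that $\kappa$ has the property in Definition 3.1. Take $r_0(\tau,d)\le r<\nu\alpha/a$ and $\epsilon=v\delta^a/2$. For small $\delta$ we have $S\le\delta^{-\nu/r}$, and the left side of (7.1) equals one. Letting $\delta\to0$ yields
$$a\kappa+1+\nu/r\ge(1-\tau)r^\nu/d! .$$
Let $r\uparrow\nu\alpha/a$, then $\alpha\to\infty$, and finally $\tau\downarrow0$. Since $r_0$ does not depend on $\beta$ or $R$, the bound is uniform in them. $\square$

**Proof.** [Theorem 4.2(i)] If $N$ level sets are pairwise $t$-separated, then $O(t^{-1}\log N)$ independent uniform points of $Q$ distinguish all of them with positive probability. Tameness gives $N\lesssim(t^{-1}\log N)^{k+1}$, and hence $\mathcal N(t)\le t^{-k-1-o(1)}$.

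Choose $r\ge r_0(\tau,d)$ such that
$$(1-\tau)r^\nu/d!>(k+1)(1+\nu/r).$$
The probabilities in (7.1) are then summable along $\delta=2^{-i}$, with $S=\lfloor\delta^{-\nu/r}\rfloor$. By the Borel–Cantelli lemma and monotonicity in $S$, almost every $f_u$ has approximation error $\gtrsim S^{-ar/\nu}$ for all large $S$.

We may take $\alpha_k=ar/\nu+1$. Letting $\tau$ decrease slowly with $k$ allows $r=(1+o(1))(d!\,k)^{1/\nu}$. $\square$

### 7.2 Upper bounds

If a nonnegative function supported in $Q$ is within $\epsilon$ of $f$ in $L_p$, its integral is within $\epsilon$ of one. Normalising it changes the error by $O(\epsilon)$. It therefore suffices to construct nonnegative combinations.

**Proof.** [Theorem 4.2(ii)] Every $f\in\mathcal H(\beta,R)$ is $(0,R,K)$-admissible. Apply Proposition 6.7 with $K$ a small multiple of $S^{\beta/d}$, and use the parameter count in §3.3. $\square$

**Proof.** [Theorem 4.1, upper bound] Since $\mathcal H(\beta,R)\subset\mathcal H(d\alpha,CR)$ for a constant $C$, we may assume that $\beta=d\alpha$. Fix an integer $J\ge1$. For large $K$, put
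$$L=K^{1/\beta},\qquad r=\frac{\nu\beta}{ad},\qquad B=p(J+1)\beta .$$
For large $\beta$ we have $B\ge r\ge1$, and Proposition 6.5 applies with $\eta=K^{-1/a}$. Write $\tilde O$ for bounds that hold up to a power of $\log K$.

We prove the following statement by induction on $j\le J$.

*For any $D$ and $C_0$ there is a set $\mathcal A_j$ of bounded nonnegative functions supported in $Q$, with*
$$|\mathcal A_j|\lesssim K^{C_{d,p}\beta^{d-1}}\big(K^{\Xi(r)/a}L^{C_dB^{d-1}}\big)^{j-1}, \tag{7.2}$$
*such that every $(D,C_0,K)$-admissible $g$ is within $\tilde O(K^{-j})$, in $L_p(Q)$, of a nonnegative combination of $\tilde O(L^{dj})$ members of $\mathcal A_j$.*

The case $j=1$ is Proposition 6.7. To pass from $j$ to $j+1$, apply Proposition 6.5 to the polynomial $P$ associated with $g$. After enlarging $C_0$ we may assume that $P\ne0$. The uncovered set contributes an error $O(KL^{-B/p})=O(K^{-J})$.

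*Smoothness on a cell.* Let $T$ be one of the selected maps, and put $x_0=T(0)$. The polynomial map $L(T-x_0)$ has bounded coefficients, because $T(Q)$ has diameter $O(1/L)$. In particular $T(Q^*)\subset Q^*$.

Let $P_0$ be the Taylor polynomial of $g-P$ at $x_0$, of degree less than $\beta$. The function $x\mapsto L^\beta(g-P-P_0)(x_0+x/L)$ has bounded Hölder norm on any fixed ball. Therefore
$$\|g\circ T-(P+P_0)\circ T\|_{\beta,Q^*}\lesssim1/K. \tag{7.3}$$
The degree of $(P+P_0)\circ T$ is bounded independently of $K$. We distinguish three kinds of cell.

*Regular cells on which $|P|\le8C_0$ somewhere.* Here $g\lesssim1$ throughout the cell. By (7.3), $Kg\circ T$ is admissible, with larger constants $D$ and $C_0$. The induction hypothesis and the Jacobian bound give an error $\tilde O(K^{-j-1}L^{-d/p})$ on the cell.

*Other regular cells.* Since $P\ge-C_0$, we have $P>8C_0$. Hence $g\circ T\ge7C_0$, and the ratio of its supremum to its infimum is at most three. Divide $Q$ into cubes of side about $L^{-j}$. By (7.3), on each of them $g\circ T$ is within $O(K^{-j-1})$ of a polynomial of bounded degree. Proposition 6.6 applies to that polynomial with $A=4$. We obtain the same error bound, using a fixed set $\mathcal B_j$ of $O(L^{dj})$ functions.

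*Thin cells.* Let $(x,y)\in T(Q)$ and $\phi=P(x,\cdot)+C_0$. This polynomial is nonnegative on $[-1,2]$, and its coefficients are $O(K)$. Expanding it at $y$, with a step of size $\{\phi(y)/(CK)\}^{1/2}\le1$ in either direction, gives the familiar bound $|\phi'(y)|\lesssim\{K\phi(y)\}^{1/2}$.

There is a complex $\zeta$ with $|\zeta-y|\lesssim\eta$ and $\phi(\zeta)=C_0$. A second Taylor expansion gives
$$\phi(y)\lesssim1+\eta\{K\phi(y)\}^{1/2}+K\eta^2 .$$
Since $K\eta^2\ge1$, it follows that $g\lesssim K\eta^2$ on the cell. By (7.3), $\eta^{-2}g\circ T$ is admissible. The induction hypothesis gives the error
$$\tilde O\{\eta^2K^{-j}(\eta L^{-d})^{1/p}\}=\tilde O(K^{-j-1}L^{-d/p}),$$
because $\eta^{2+1/p}=1/K$.

*Summation.* There are $\tilde O(L^d)$ cells, with disjoint interiors. Summing the $p$th powers of the errors gives a total error $\tilde O(K^{-j-1})$, using $\tilde O(L^{d(j+1)})$ terms. All the terms belong to
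$$\mathcal A_{j+1}=\{\psi\circ T^{-1}:T\in\mathcal T,\ \psi\in\mathcal A_j\cup\mathcal B_j\},$$
where $\mathcal A_j$ is taken with the enlarged constants. This set satisfies (7.2), so the induction is complete.

Apply the statement with $j=J$ to $f$. Choose $K$ so that $K^J$ is $1/\epsilon$ times a sufficiently large power of $\log(1/\epsilon)$. The error is then at most $\epsilon$, and the number of components is at most $\epsilon^{-d/\beta}$ times a power of $\log(1/\epsilon)$. By (7.2),
$$\kappa(\beta/d,\beta)\le\frac{\Xi(r)}a+C_{d,p}\Big(J^{d-1}\beta^{d-2}+\frac{\beta^{d-1}}J\Big).$$
With $J=\lceil\beta^{1/d}\rceil$, the second term is $o(\beta^{d-1})$. By (5.1), the first is $(1+o(1))(\nu\alpha)^\nu/(a^d\,d!)$. This matches the lower bound. $\square$
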